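\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Talagrand's Inequality for Degree-Bounded Random Networks with Link Probabilities below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw the links of a network independently, with arbitrary probabilities at most $\frac12-\delta$, and condition on arbitrary upper bounds for the degrees. We prove that the resulting ensemble satisfies Marton's transport inequality, and hence Talagrand's convex distance inequality, with a constant that depends only on $\delta$. The constant does not involve the size of the network, the degree bounds, or the probability of the conditioning event. It follows that a function which changes by at most one per link fluctuates by $O_\delta(\sqrt m)$, with Bernstein tails, where $m$ is the mean number of links after conditioning. We apply this to modularity, graph bipartitioning and the $q$-Potts functional. The theorem also holds for linear hypergraphs of rank $r$ when the link probabilities are bounded away from $1/r$ from below. An example shows that some restriction on the probabilities is necessary.
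\end{abstract}

\setlength{\parskip}{1.5ex}

\section{Introduction}
Communities in a network are usually found by optimizing a function over partitions. To judge the optimum one compares it with its average over a random ensemble, and the comparison is meaningful only if the optimum is concentrated. Zhang and Lim \cite{ZL} studied this question for a general community detecting function $H(G)$. Their general concentration statement is for \emph{$K$-bound} ensembles, in which no degree exceeds $K$. It is a tail bound $2\exp(-Nt^2/8K^2c^2)$ for networks on $N$ nodes, where $c/N$ is the effect of one link.

Their martingale argument needs independent links. They point out that the degree bound destroys independence, and they argue informally that this matters little for large $K$. The difficulty is real, however. When the bound is active, adding one link forces out a second, which makes room for a third, and so on. These cascades can be long, and in Section 4 we give a $K$-bound ensemble with no concentration at all. This leaves a basic question: does concentration of measure survive conditioning on degree bounds?

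We show that it does, in a strong form, when the link probabilities are at most $\frac12-\delta$. Under this assumption, and with constants depending only on $\delta$, we prove three things.

First, any other law on the admissible networks can be coupled to the ensemble at a cost bounded by its relative entropy (Theorem 1). This is a stability statement for the whole ensemble, and the other results follow from it.

Second, Talagrand's convex distance inequality holds, and convex Lipschitz functions of the adjacency matrix have Gaussian tails of width $O(1)$ (Theorem 2).

Third, a bounded difference inequality holds in which only the links that are present contribute to the variance (Theorem 3). For $H(G)$ this gives an exponent of order $Nt^2/K$, which is the best possible order (Theorem 4).

The link probabilities may have any geometry or block structure, and the bounds may vary from node to node. The conditioning need not be a small perturbation. For example, the Erd\H os--R\'enyi (ER) network with $p=1/3$ has maximum degree at most $3$ with probability $e^{-\Theta(N^2)}$, and the same constant applies to it. The constants are large. We do not treat link probabilities of $\frac12$ or more.

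\section{Background}
For independent variables, the convex distance inequality is due to Talagrand \cite{Tal}. Marton \cite{Mar} derived it from a coupling inequality of the form of Theorem 1. Versions are known for mixing processes \cite{Sam}, under Dobrushin's condition \cite{Pau}, and for Poisson and binomial point processes \cite{GHP}. Lipschitz functions also concentrate under strongly Rayleigh measures \cite{PP} and strongly log-concave measures \cite{CGM}. Degree-bounded ensembles are in general outside these classes. For $K=1$, the end links of a path of three links are positively correlated, and Dobrushin's condition fails when the unconditioned degrees are large.

In statistical physics and in the theory of sampling, these ensembles are known as the monomer-dimer model ($K=1$) and as weighted $b$-matchings. Entropy inequalities for them are known with constants that depend on the maximum degree $\Delta$ of the graph of possible links \cite{CLV,CG}. The total influence of one link on the others can be of order $\sqrt\Delta$ \cite{CLV}, so martingale increments are not bounded uniformly. For matchings at fixed activity, Miao and Yin \cite{MY} recently obtained near-linear mixing on general graphs through a log-Sobolev inequality. A log-Sobolev constant necessarily deteriorates with the logarithm of the smallest link marginal, as one sees by testing it on the indicator of a link. That route therefore cannot give a dimension-free bound. To our knowledge Theorems 1--3 are new even for $K=1$.

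Our proof uses two known tools. The first is the Bochner identity for birth and death dynamics \cite{BCDP}. Kondratiev, Kuna and Ohlerich \cite{KKO} combined it with positivity of the interaction to obtain spectral gaps, and G\"obel et al.\ \cite{GJM} recently used it for the hard-core model. Lemma 1 is an instance of this method, and by itself it controls only variances. The second tool is to expose the links of a sample at exponential times. This is the localization behind the field dynamics \cite{CFYZ,CE}, and it expresses relative entropy as a cost of changing jump rates, as in \cite{KL}.

The two tools do not combine directly. Variance estimates are quadratic in the change of rates, whereas entropy charges only $x\log x$ for multiplying a rate by a large factor $x$. The new step deals with these large factors. When a link is exposed at an excessive rate, we do not charge it to the degree bounds at once. We charge its ends separately, at independent later times. A repulsion inequality for unsaturated nodes (Lemma 2) then pays for the delayed charges.

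\section{General Model}
Let $E$ be a finite set of possible links on $N$ nodes. Each link is a set of at most $r$ nodes, where $r\ge2$, and two distinct links share at most one node. Ordinary networks have $r=2$. We allow larger $r$ because the proof is the same; partial Latin squares and partial Steiner triple systems are examples with $r=3$.

A network is a subset $G\subseteq E$, with degrees $d_i(G)$. Given integers $K_i\ge0$, we call $G$ \emph{admissible} if $d_i(G)\le K_i$ for all $i$. Include each link $e$ independently with probability $p_e\in(0,1)$, and condition on admissibility. The resulting \emph{capped ensemble} is
\[
\mu(G)=\frac1Z\prod_{e\in G}\lambda_e\quad(G\text{ admissible}),\qquad \lambda_e=\frac{p_e}{1-p_e}.
\]
We call $\lambda_e$ the activity of $e$, and we assume that for some $\kappa\in(0,1)$
\begin{equation}\label{ass}
(r-1)\lambda_e\le1-\kappa\qquad\text{for all }e\in E.
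\end{equation}
For $r=2$ and $p_e\le\frac12-\delta$, this holds with $\kappa=2\delta$. Put
\[
R=\exp(2r)\,(8/\kappa)^{r(r-1)},\qquad C=225R/\kappa^2 .
\]
For $r=2$ we have $C<10^6\kappa^{-4}$. Write $D(\nu)=\sum_G\nu(G)\log(\nu(G)/\mu(G))$ for the relative entropy.

{\bf Theorem 1} \emph{Let $\mu$ be a capped ensemble satisfying (\ref{ass}), and let $\nu$ be any law on the admissible networks. There is a coupling of $G\sim\mu$ and $G'\sim\nu$ such that}
\begin{equation}\label{main}
\EE\sum_{e\in G\triangle G'}\alpha_e\ \le\ \Big(C\,D(\nu)\ \EE\sum_{e\in E}\alpha_e^2\Big)^{1/2}
\end{equation}
\emph{whenever the weights $\alpha_e\ge0$ are all functions of $G$, or are all functions of $G'$.}

The proof rests on five lemmas. The first three concern a single capped ensemble, and the last two construct the coupling.

\subsection*{Estimates for one ensemble}
Let $S$ be a sample of a capped ensemble satisfying (\ref{ass}), and write $\av\cdot$ for the average. Define
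\[
X_e=\one\{e\in S\},\quad \ell_i=K_i-d_i(S),\quad a_i=\one\{\ell_i\ge1\},\quad q_i=\av{a_i}.
\]
Conditioning on $X_e=0$ deletes $e$ from $E$. Conditioning on $X_e=1$ deletes $e$ and lowers the bounds of its nodes by one. Conditioning on $a_i=1$ lowers $K_i$ by one. In each case we again get a capped ensemble satisfying (\ref{ass}).

Let $b_e(S)=\lambda_e$ if $e\notin S$ and $S+e$ is admissible, and let $b_e(S)=0$ otherwise. For every function $g$,
\begin{equation}\label{bal}
\av{X_e\,g(S-e)}=\av{b_e\,g(S)}.
\end{equation}
Where $b_e>0$ put $\nabla_eg(S)=g(S+e)-g(S)$. Define
\[
\cL g(S)=\sum_{e\in S}\nabla_eg(S-e)-\sum_eb_e\nabla_eg(S),\qquad
\cE(g,h)=\sum_e\av{b_e\nabla_eg\,\nabla_eh},
\]
and $\cE(g)=\cE(g,g)$. By (\ref{bal}), $\av{h\,\cL g}=\cE(g,h)$. Every admissible network can be emptied one link at a time, so the kernel of $\cL$ consists of the constants. Thus for every $F$ we can solve $\cL u=F-\av F$. We set $\|F\|_-=\cE(u)^{1/2}$. This is a seminorm, and
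\begin{equation}\label{dual}
|\Cov(F,g)|=|\cE(u,g)|\le\|F\|_-\,\cE(g)^{1/2}.
\end{equation}

{\bf Lemma 1} \emph{For every function $u$, with $Y_i=\sum_{e\ni i}b_e\nabla_eu$,}
\[
\av{(\cL u)^2}\ge\kappa\,\cE(u)+\sum_i\av{\one\{\ell_i=1\}Y_i^2}.
\]
\emph{Consequently $\|F\|_-\le\kappa^{-1}\cE(F)^{1/2}$ for every $F$.}

{\bf Proof of Lemma 1:}
Write $u_e=\nabla_eu$. Let $b_{ee'}(S)=\lambda_e\lambda_{e'}$ if $e\ne e'$ and the two links can be added to $S$ together, and let $b_{ee'}(S)=0$ otherwise. Write $\cL u=U_1-U_2$, where $U_1$ and $U_2$ are the two sums in its definition. By (\ref{bal}),
\begin{align*}
\av{U_1^2}&=\cE(u)+\sum_{e,e'}\av{b_{ee'}\,u_e(S+e')\,u_{e'}(S+e)},\\
\av{U_1U_2}&=\sum_{e,e'}\av{b_{ee'}\,u_e(S)\,u_{e'}(S+e)}.
\end{align*}
Since $b_{ee'}$ is symmetric and $\nabla_{e'}u_e=\nabla_eu_{e'}$, this gives
\[
\av{(\cL u)^2}=\cE(u)+\sum_{e,e'}\av{b_{ee'}(\nabla_{e'}u_e)^2}
+\sum_{e,e'}\av{(b_eb_{e'}-b_{ee'})u_eu_{e'}}.
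\]
Two distinct links that can be added separately fail to be addable together exactly when they share a node with $\ell_i=1$. They share at most one node. So if $n_e\le r$ counts the nodes of $e$ with $\ell_i=1$, then
\[
\sum_{e,e'}(b_eb_{e'}-b_{ee'})u_eu_{e'}=\sum_i\one\{\ell_i=1\}Y_i^2-\sum_e(n_e-1)b_e^2u_e^2 .
\]
By (\ref{ass}), $(n_e-1)b_e\le1-\kappa$, and the first claim follows. If $\cL u=F-\av F$, then the first claim and (\ref{dual}) give $\kappa\|F\|_-^2\le\Var F\le\|F\|_-\cE(F)^{1/2}$. \hfill$\square$

For nodes whose bounds are positive, let $\rho_{ij}$ be the factor by which $q_i$ changes when $K_j$ is lowered by one:
\[
\rho_{ij}=\frac{\av{a_ia_j}}{q_iq_j}\quad(i\ne j),\qquad \rho_{ii}=\frac{\mu(\ell_i\ge2)}{q_i^2}.
\]
The next lemma says that unsaturated nodes repel each other in the sense of quadratic forms. It has no error term, however small the $q_i$ are.

{\bf Lemma 2} \emph{For real numbers $\eta_i$ indexed by the nodes with $K_i\ge1$,}
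\[
\sum_{i,j}\eta_i\eta_j(1-\rho_{ij})\ \ge\ \kappa\,\Big\|\sum_i\eta_i\frac{a_i}{q_i}\Big\|_-^2 .
\]

{\bf Proof of Lemma 2:}
Put $y_i=\eta_i/q_i$, $F=\sum_iy_ia_i$ and $B=\sum_iy_i^2\,\mu(\ell_i=1)$. The left side equals $B-\Var F$. Solve $\cL u=F-\av F$, and define $Y_i$ as in Lemma 1. We have $\nabla_eF=-\sum_{i\in e}y_i\one\{\ell_i=1\}$, so
\begin{align*}
2\Var F=2\cE(F,u)&=-2\sum_i\av{\one\{\ell_i=1\}\,y_iY_i}\\
&\le B+\sum_i\av{\one\{\ell_i=1\}Y_i^2}\ \le\ B+\Var F-\kappa\|F\|_-^2 .
\end{align*}
The last step is Lemma 1. \hfill$\square$

{\bf Lemma 3} \emph{If $J$ is a set of at most $r$ nodes with positive bounds, then}
\[
\Av{\prod_{i\in J}a_i}\ge(\kappa/8)^{r(r-1)/2}\prod_{i\in J}q_i .
\]

{\bf Proof of Lemma 3:}
It suffices to show that $\rho_{ij}\ge\kappa/8$ for $i\ne j$, in every capped ensemble satisfying (\ref{ass}). Indeed, we can then condition on the events $a_i=1$, $i\in J$, one after another, and each step multiplies every remaining $q_j$ by at least $\kappa/8$. Lemma 2, with $\eta_i=1$ and $\eta_j=-1$, gives
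\begin{equation}\label{two}
2\rho_{ij}\ge\rho_{ii}+\rho_{jj}+\kappa\|F\|_-^2,\qquad F=a_i/q_i-a_j/q_j .
\end{equation}

Suppose first that $K_i=K_j=1$. We may assume $\rho_{ij}\le1$. Then $|\Cov(F,d_i)|=1-q_i\rho_{ij}\ge1-\rho_{ij}$ and $\cE(d_i)=\av{d_i}\le1$. By (\ref{dual}) and (\ref{two}), $2\rho_{ij}\ge\kappa(1-2\rho_{ij})$, so $\rho_{ij}\ge\kappa/4$.

Otherwise we may assume $k=K_i\ge2$, and by (\ref{two}) it is enough to prove $\rho_{ii}\ge1/4$. Let $x,y,z$ be the probabilities of $d_i\le k-2$, $d_i=k-1$ and $d_i=k$. Then
\[
\rho_{ii}=\frac{x(x+y+z)}{(x+y)^2}.
\]
If $y\le2x$, this is at least $1/3$. Suppose $y>2x$. Let $x_0=\mu(d_i=k-2)\in(0,x]$ and $\Lambda=\sum_{e\ni i}b_e$. By (\ref{bal}), the mean of $\Lambda$ given $d_i=k-2$ is $\bar\Lambda=(k-1)y/x_0\ge2$. When $d_i=k-2$, any two addable links at $i$ can be added together. Also $b_e\le1$. Applying (\ref{bal}) twice and then Jensen's inequality,
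\[
k(k-1)z=\Av{\one\{d_i=k-2\}\Big(\Lambda^2-\sum_{e\ni i}b_e^2\Big)}\ge x_0(\bar\Lambda^2-\bar\Lambda)\ge\frac{x_0\bar\Lambda^2}2 .
\]
Hence $z\ge y^2/(4x)$, and $\rho_{ii}\ge(x+y/2)^2/(x+y)^2\ge1/4$. \hfill$\square$

\subsection*{Exposure with delayed charges}
The set of couplings is compact and (\ref{main}) is preserved under limits. We may therefore assume that $\varphi=\nu/\mu$ is positive on all admissible networks. Set $\varphi=0$ on the others.

Sample a network from $\nu$, and expose its links at independent exponential times of mean one. Let $T_s$ be the set exposed by time $s$. Put
\[
W_s(T)=\sum_{S\subseteq E\setminus T}\varphi(T\cup S)\prod_{e\in S}\lambda_e(s),\qquad \lambda_e(s)=\lambda_e\exp(-s).
\]
Given the past and $T_s=T$, the probability that the unexposed part is $S$ is proportional to its term in this sum. So $T_s$ is a Markov chain, and it adds $e\notin T$ at rate
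\[
\nu_e=\lambda_e(s)\,W_s(T+e)/W_s(T).
\]

We enlarge the state to $z=(T,P)$, where the integer $P_i\in[0,d_i(T)]$ counts the charges still pending at node $i$. Write $|P|=\sum_iP_i$. The \emph{reference ensemble} $\mu_s^z$ is the capped ensemble on $E\setminus T$ with activities $\lambda_e(s)$ and bounds
\[
K_i-d_i(T)+P_i .
\]
It satisfies (\ref{ass}). Let $Z_s(z)$ be its partition function. For the rest of this section, $\av\cdot$, $\Cov$, $a_i$, $q_i$, $\rho_{ij}$, $b_e$, $\cL$, $\cE$ and $\|\cdot\|_-$ refer to $\mu_s^z$, and $\mu_e=\av{X_e}$. Note that $q_i>0$ whenever $P_i\ge1$, and that $\mu_e>0$ whenever $\nu_e>0$.

Split each rate into a moderate part and an excess:
\[
\nu_e=(1+w_e)\mu_e+\xi_e,\qquad w_e=\min(\nu_e/\mu_e,R)-1,\qquad \xi_e=(\nu_e-R\mu_e)_+ ,
\]
with $w_e=0$ if $\mu_e=0$. Put $\theta=4R/\kappa$. The \emph{exposure chain} $z_s$ starts at $(\emptyset,0)$ and makes the following moves.
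\begin{center}
\begin{tabular}{llll}
move & effect & rate & conditioning\\ \hline
accept $e$ & add $e$ to $T$ & $(1+w_e+\xi_e)\mu_e$ & $X_e=1$\\
defer $e$ & add $e$ to $T$, add $1$ to $P_i$ for $i\in e$ & $\xi_e(1-\mu_e)$ & $X_e=0$\\
charge $i$ & subtract $1$ from $P_i$ & $\theta P_i$ & $a_i=1$
\end{tabular}
\end{center}
After each move, the new reference ensemble is the old one conditioned on the event in the last column (with $e$ deleted in the first two cases). The first two rates sum to $\nu_e$, so $T_s$ keeps the law described above. The state space is finite and the rates are continuous in $s$.

Let $\psi(x)=x\log x-x+1$, and define
\[
I=\sum_{e:\,\mu_e>0}\mu_e\psi(\nu_e/\mu_e),\qquad
F_w=\sum_ew_eX_e,\qquad F_P=\sum_{i:\,P_i\ge1}P_i\frac{a_i}{q_i}.
\]
Write $|w|^2=\sum_e\mu_ew_e^2=\cE(F_w)$. On $(0,R]$ we have $\psi''\ge1/R$, and on $[R,\infty)$ we have $\psi'\ge\log R$. Therefore
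\begin{equation}\label{elem}
|w|^2\le2RI,\qquad \sum_e\xi_e\le I/\log R .
\end{equation}

{\bf Lemma 4} \emph{Along the exposure chain,}
\[
\int_0^\infty\EE\Big[\frac I4+2R\,\|F_P\|_-^2\Big]ds\le D(\nu).
\]

{\bf Proof of Lemma 4:}
Consider the function
\[
\Phi_s(z)=\log\frac{W_s(T)}{Z_s(z)}+\sum_{i:\,P_i\ge1}P_i\log\frac1{q_i}-|P| .
\]
It vanishes at the start. As $s\to\infty$ we have $W_s(T)\to\varphi(T)$, $Z_s(z)\to1$, and $q_i\to1$ whenever $P_i\ge1$. Since $T_\infty\sim\nu$, it follows that $\limsup_s\EE\Phi_s(z_s)\le D(\nu)$. By Dynkin's formula, it suffices to show that the drift of $\Phi$ is at least $I/4+2R\|F_P\|_-^2$. Here the drift is the time derivative plus the sum of the jumps weighted by their rates. We divide it into three parts.

\emph{(a) The first term of $\Phi$.} Its time derivative is $\sum_e(\mu_e-\nu_e)$. Accepting $e$ multiplies $W$ by $\nu_e/\lambda_e(s)$ and $Z$ by $\mu_e/\lambda_e(s)$. Deferring $e$ has the same effect on $W$, and multiplies $Z$ by $\mu_e/(\lambda_e(s)A_e)$. Here $A_e$ is the mean of $\prod_{i\in e}a_i$ in the new reference ensemble. Charging $i$ multiplies $Z$ by $q_i$. So this part of the drift is
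\[
I+\sum_e\xi_e(1-\mu_e)\log A_e+\theta\sum_iP_i\log\frac1{q_i}.
\]

\emph{(b) Charges that appear or disappear.} Deferring $e$ creates new terms $\sum_{i\in e}(\log(1/q_i')-1)$, where $q_i'$ is the value after the move. Charging $i$ removes one term $\log(1/q_i)-1$, at its value before the move. By Lemma 3,
\[
\log A_e+\sum_{i\in e}\Big(\log\frac1{q_i'}-1\Big)\ge-\frac{r(r-1)}2\log\frac8\kappa-r=-\frac12\log R .
\]
By (\ref{elem}), parts (a) and (b) together are at least $I/2+\theta|P|$.

\emph{(c) Charges that remain pending.} For one such charge at $i$, the time derivative of $\log(1/q_i)$ is $\sum_e\Cov(a_i,X_e)/q_i$. At a jump we use $\log(q_i/q_i')\ge1-q_i'/q_i$. Accepting $e$ then contributes at least $-(1+w_e+\xi_e)\Cov(a_i,X_e)/q_i$ to the drift, and deferring $e$ contributes at least $\xi_e\Cov(a_i,X_e)/q_i$. Summed over links and pending charges, these three expressions give $-\Cov(F_P,F_w)$.

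When $j$ is charged, $P_i-\one\{i=j\}$ charges remain at $i$, and each of their terms changes by at least $1-\rho_{ij}$. Since $\rho_{ii}\ge0$, part (c) is at least
\begin{align*}
&-\Cov(F_P,F_w)+\theta\sum_{i,j}P_iP_j(1-\rho_{ij})-\theta|P|\\
&\qquad\ge-\|F_P\|_-|w|+4R\|F_P\|_-^2-\theta|P|\\
&\qquad\ge2R\|F_P\|_-^2-\frac{|w|^2}{8R}-\theta|P| .
\end{align*}
The first inequality uses (\ref{dual}), Lemma 2 and $\theta\kappa=4R$. By (\ref{elem}), $|w|^2/(8R)\le I/4$. Adding the three parts completes the proof. \hfill$\square$

\subsection*{The coupling}
We now carry a sample $S$ of the reference ensemble along with $z$. For each $(s,z)$ put $F=F_w+\theta F_P$, and solve $\cL u=F-\av F$. Define
\[
\beta_e=(\nabla_eu)_++|w_e|,\qquad \gamma_e=(\nabla_eu)_-+|w_e| ,
\]
so that $\beta_e-\gamma_e=\nabla_eu$. The \emph{joint chain} $(z_s,S_s)$ starts with $z_0=(\emptyset,0)$ and $S_0\sim\mu$. Its moves are as follows.
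\begin{center}
\begin{tabular}{ll}
move & rate\\ \hline
accept $e$, and remove it from $S$ & $(1+w_e+\xi_e)X_e$\\
defer $e$ & $\xi_e(1-X_e)$\\
charge $i$ & $\theta P_ia_i/q_i$\\
birth of $e$: add it to $S$ & $b_e(S)\,\beta_e(S)$\\
death of $e$: remove it from $S$ & $X_e\,\gamma_e(S-e)$
\end{tabular}
\end{center}
The next lemma is an intertwining in the sense of Rogers and Pitman \cite{RP}.

{\bf Lemma 5} \emph{In the joint chain, the law of $S_s$ given $z_s=z$ is $\mu_s^z$. For $s<s'$, the pair $(z_s,z_{s'})$ has the same law as in the exposure chain.}

{\bf Proof of Lemma 5:}
Let $\pi_s$ be any solution of the forward equation of the exposure chain. We check that $\pi_s(z)\mu_s^z(S)$ solves the forward equation of the joint chain.

Each of the first three rates is the corresponding rate of the exposure chain, multiplied by the density of the conditioned reference ensemble. So the flow into $(z,S)$ by these moves is $\mu_s^z(S)$ times the flow into $z$ in the exposure chain. The total rate at which they leave $(z,S)$ is $|S|+F(S)+\sum_e\xi_e$. The mean of this expression is the rate at which the exposure chain leaves $z$. Since $\mu_s^z(S)b_e(S)=\mu_s^z(S+e)$ for addable $e$, the net flow into $(z,S)$ by births and deaths is $\pi_s(z)\mu_s^z(S)\,\cL u(S)$. As $\cL u=F-\av F$, the sum of all the flows is
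\[
\mu_s^z(S)\Big[\partial_s\pi_s(z)-\pi_s(z)\big(|S|-\av{|S|}\big)\Big]=\partial_s\big[\pi_s(z)\mu_s^z(S)\big].
\]
Starting at time $0$ gives the first claim. Starting at time $s$ from a given value of $z_s$ then gives the second. \hfill$\square$

{\bf Proof of Theorem 1}
Run the joint chain, and put $G=S_0$ and $G'=T_\infty$. By Lemma 5, $G'\sim\nu$, and
\begin{equation}\label{late}
\mathscr P(e\in G'\setminus T_s\mid G')\le\exp(-s).
\end{equation}
A link in $S$ leaves it at rate at least $1+w_e+|w_e|\ge1$. So if $O_e(s)$ is the event that $e\in S$ throughout $[0,s]$, then
\begin{equation}\label{early}
\mathscr P(O_e(s)\mid G)\le\exp(-s).
\end{equation}
We also have $b_e\le\exp(-s)$.

Both $\beta_e$ and $\gamma_e$ are at most $v_e=|\nabla_eu|+|w_e|$. By Lemma 5 and (\ref{bal}),
\[
\mathcal A:=\int_0^\infty\EE\sum_eb_e(S_s)\,v_e(S_s)^2\,ds=\int_0^\infty\EE\sum_{e\in S_s}v_e(S_s-e)^2\,ds .
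\]
By Lemma 1 and (\ref{elem}),
\[
\cE(u)=\|F\|_-^2\le\frac{2|w|^2}{\kappa^2}+2\theta^2\|F_P\|_-^2\le\frac{16R}{\kappa^2}\Big(\frac I4+2R\|F_P\|_-^2\Big).
\]
Since $\sum_e\av{b_ev_e^2}\le2\cE(u)+2|w|^2$, Lemma 4 gives $\mathcal A\le48R\kappa^{-2}D(\nu)$. Let $U$ be the set of links that are ever deferred. By (\ref{elem}) and Lemma 4, $\EE|U|\le4D(\nu)/\log R\le D(\nu)$.

A link of $G\setminus G'$ leaves $S$ almost surely, and its first exit is a death. A link of $G'\setminus G$ is either deferred or has a birth. Write $\|\alpha\|^2=\EE\sum_e\alpha_e^2$. By the Cauchy--Schwarz inequality, the deferred links contribute at most $\|\alpha\|\sqrt{D(\nu)}$ to the left side of (\ref{main}). We show that deaths and births each contribute at most $\|\alpha\|\sqrt{\mathcal A}$.

Suppose the weights are functions of $G$. The two contributions are at most
\[
\int_0^\infty\EE\sum_e\alpha_e\one_{O_e(s)}\,v_e(S_s-e)\,ds
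\quad\text{and}\quad
\int_0^\infty\EE\sum_e\alpha_e\,b_e(S_s)\,v_e(S_s)\,ds .
\]
Cauchy--Schwarz bounds each by $\|\alpha\|\sqrt{\mathcal A}$. We use (\ref{early}) for the first and $b_e\le\exp(-s)$ for the second.

Suppose the weights are functions of $G'$. Let $h_e(s,z,S)$ be the expectation of $\alpha_e\one\{e\in G'\}$ for the joint chain started from $(z,S)$ at time $s$. By the Markov property at the birth times, the births contribute at most
\[
\int_0^\infty\EE\sum_eb_e(S_s)\,v_e(S_s)\,h_e(s,z_s,S_s+e)\,ds
=\int_0^\infty\EE\sum_{e\in S_s\cap G'}v_e(S_s-e)\,\alpha_e\,ds .
\]
The equality follows from Lemma 5 and (\ref{bal}). Since $S_s\cap G'\subseteq G'\setminus T_s$, Cauchy--Schwarz and (\ref{late}) bound this by $\|\alpha\|\sqrt{\mathcal A}$. Next let $\bar h_e(s,z,S)$ be the expectation of $\alpha_e$. In the same way, the deaths contribute at most
\[
\int_0^\infty\EE\sum_{e\in S_s}v_e(S_s-e)\,\bar h_e(s,z_s,S_s-e)\,ds
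=\int_0^\infty\EE\sum_eb_e(S_s)\,v_e(S_s)\,\alpha_e\,ds ,
\]
which is again at most $\|\alpha\|\sqrt{\mathcal A}$.

In both cases the total is at most $\|\alpha\|\,(2\sqrt{\mathcal A}+\sqrt{D(\nu)})\le15\kappa^{-1}\|\alpha\|\sqrt{R\,D(\nu)}$. \hfill$\square$

\section{K-bound networks}
From now on $\av\cdot$ is the average over the original capped ensemble $\mu$. The \emph{convex distance} from $G$ to a nonempty set $A$ of admissible networks is
\[
d(G,A)=\max_{\alpha\ge0,\ \sum_e\alpha_e^2\le1}\ \min_{G'\in A}\sum_{e\in G\triangle G'}\alpha_e .
\]

{\bf Theorem 2} \emph{Assume (\ref{ass}). Suppose that for every admissible $G$ there are weights $\alpha_e(G)\ge0$ with $\sum_e\alpha_e(G)^2\le\sigma^2$ and}
\[
f(G)-f(G')\le\sum_{e\in G\triangle G'}\alpha_e(G)\qquad\text{\emph{for all admissible }}G'.
\]
\emph{Then for $t>0$, each of the events $f-\av f\ge t$ and $f-\av f\le-t$ has probability at most $\exp(-t^2/(C\sigma^2))$. In particular this applies to convex functions on $\mathbb R^E$ that are $\sigma$-Lipschitz in the Euclidean norm. Moreover,}
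\[
\mu(A)\ \mu\{G:d(G,A)\ge t\}\le\exp\Big(-\frac{t^2}{2C}\Big).
\]

{\bf Proof of Theorem 2}
We follow Marton's argument \cite{Mar}. Theorem 1, with the weights $\alpha_e(G)$ and then $\alpha_e(G')$, gives $|\EE_\nu f-\av f|\le\sigma\sqrt{CD(\nu)}$. Let $\nu$ be $\mu$ conditioned on one of the two events $B$. Then $D(\nu)=\log(1/\mu(B))$, and the tail bound follows. For a convex function, take $\alpha_e(G)$ to be the absolute values of the coordinates of a subgradient.

The function $d(\cdot,A)$ satisfies the hypothesis with $\sigma=1$, using the maximizing weights. It vanishes on $A$. Conditioning on $A$ and on $B=\{d(\cdot,A)\ge t\}$ gives $t\le\sqrt{C\log(1/\mu(A))}+\sqrt{C\log(1/\mu(B))}$. Squaring yields the last claim. \hfill$\square$

{\bf Theorem 3} \emph{Assume (\ref{ass}). Suppose $|f(G)-f(G-e)|\le c_e\le c$ for all admissible $G$ and all $e\in G$. Put $V=\av{\sum_{e\in G}c_e^2}$. Then for every law $\nu$ on the admissible networks,}
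\begin{equation}\label{stab}
|\EE_\nu f-\av f|\le2\sqrt{C\,V D(\nu)}+c\,C D(\nu).
\end{equation}
\emph{For $t>0$, each of the events $f-\av f\ge t$ and $f-\av f\le-t$ has probability at most}
\[
\exp\Big(-\frac{t^2}{C(4V+2ct)}\Big).
\]

{\bf Proof of Theorem 3}
Put $y=\sqrt{CD(\nu)}$ and $V'=\EE\sum_{e\in G'}c_e^2$. Passing through the admissible network $G\cap G'$ shows that $|f(G)-f(G')|\le\sum_{e\in G\triangle G'}c_e$. Apply Theorem 1 with the weights $c_e\one\{e\in G\}$, and then with $c_e\one\{e\in G'\}$. This gives
\[
|\EE_\nu f-\av f|\le y\,(\sqrt V+\sqrt{V'}).
\]
The weights $c_e^2\one\{e\in G'\}$ give $V'-V\le cy\sqrt{V'}$, so $\sqrt{V'}\le\sqrt V+cy$. This proves (\ref{stab}). If $\nu$ is $\mu$ conditioned on one of the two events, then $t\le2y\sqrt V+cy^2$. Hence $y\ge t/(\sqrt V+\sqrt{V+ct})$, and so $y^2\ge t^2/(4V+2ct)$. \hfill$\square$

In the remaining theorems $r=2$, all $p_e\le\frac12-\delta$, and $C$ is the constant for $\kappa=2\delta$. Let $m=\av{|G|}$, which we assume is positive. This setting includes ER networks, and Chung--Lu (CL) networks with $p_{ij}=\omega_i\omega_j/\sum_k\omega_k\le\frac12-\delta$, under any degree bounds.

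As in \cite{ZL}, let $H(G)=\min_{\vec s}h_G(\vec s)$, where the minimum is over a fixed set of spin configurations.

{\bf Theorem 4} \emph{Let all link probabilities be at most $\frac12-\delta$, and condition on maximum degree at most $K$. If changing one link changes each $h_G(\vec s)$ by at most $c/N$, then for $t>0$}
\[
\mathscr P(|H(G)-\av H|\ge t)\le2\exp\Big(-\frac{N^2t^2}{C(4mc^2+2cNt)}\Big)\le2\exp\Big(-\frac{Nt^2}{2Cc\,(Kc+t)}\Big).
\]

{\bf Proof of Theorem 4}
One link changes $H$ by at most $c/N$. Apply Theorem 3 with $V=mc^2/N^2$, and use $m\le NK/2$. \hfill$\square$

{\bf Remark:} The scale $\sqrt{K/N}$ cannot be improved. Let the possible links form a $K$-regular graph, with $p_e=1/4$, and let $h_G(\vec s)=-\frac1N\sum_{i,j}A_{ij}s_is_j$ with unrestricted spins $\pm1$. Here $A_{ij}$ is the adjacency matrix. Then $H=-2|G|/N$, and $|G|$ is binomial with $NK/2$ trials.

{\bf Remark:} Some assumption on the $p_e$ is needed. Let the possible links form a cycle of even length $N$, with perfect matchings $M_1$ and $M_2$. Take $K=1$, $p_e=p$, and $h_G(\vec s)=-\frac2N\sum_{\{i,j\}\in G\cap M_1}s_is_j$ with unrestricted spins. As $p\to1$ with $N$ fixed, $G$ equals $M_1$ or $M_2$ with probabilities tending to $\frac12$. On these two networks $H$ equals $-1$ and $0$. Since $N$ is arbitrary, the bound in \cite[Theorem 3]{ZL} cannot hold for all ensembles obtained by conditioning on a degree bound.

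\section{Modularity}
For a nonempty network the optimal modularity \cite{NG} is
\[
Q(G)=\max_{\mathcal B}\sum_{B\in\mathcal B}\Big(\frac{e_G(B)}{|G|}-\frac{\operatorname{vol}_G(B)^2}{4|G|^2}\Big)\in[0,1].
\]
The maximum is over partitions of the nodes, $e_G(B)$ counts the links inside $B$, and $\operatorname{vol}_G(B)$ is the sum of the degrees in $B$. We set $Q(\emptyset)=0$. For the unconditioned ER network, concentration on the scale $m^{-1/2}$ was proved by McDiarmid and Skerman \cite{MS}.

{\bf Theorem 5} \emph{Let all link probabilities be at most $\frac12-\delta$, and let the degree bounds be arbitrary. Put $\bar Q=\av{|G|\,Q(G)}/m$. Then for $t>0$}
\[
\mathscr P(|Q(G)-\bar Q|\ge t)\le3\exp\Big(-\frac{mt^2}{156\,C}\Big).
\]
\emph{In particular $\Var Q=O_\delta(1/m)$ and $|\av Q-\bar Q|=O_\delta(m^{-1/2})$.}

{\bf Proof of Theorem 5}
Fix a partition, and add a link to a network with $n\ge1$ links. The sum $\sum_Be_G(B)$ rises by $0$ or $1$. The sum $\sum_B\operatorname{vol}_G(B)^2$ is at most $4n^2$, and it rises by at most $8n+4$. Hence $\sum_B\operatorname{vol}_G(B)^2/(4|G|)$ changes by an amount in $[-1,2]$. It follows that $|G|\,Q(G)$ changes by at most $2$, and this is also true for $n=0$.

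So $f=|G|\,(Q-\bar Q)$ has mean zero and changes by at most $3$ per link. We may assume $t\le1$. If $|Q-\bar Q|\ge t$, then $|G|\le m/2$ or $|f|\ge mt/2$. By Theorem 3, these events have probabilities at most $\exp(-m/(20C))$ and $2\exp(-mt^2/(156C))$. Integrating the tail bound gives the last two claims. \hfill$\square$

\section{Graph Bipartitioning and Q-Potts Community Structures}
For graph bipartitioning, $h_G(\vec s)=-\frac1N\sum_{i,j}A_{ij}s_is_j$. Theorem 4 applies with $c=2$, under any fixed constraint on the group sizes.

For the $q$-Potts functional, let
\[
H_q(G)=\min_{\vec s}\Big[-J\sum_{\{i,j\}\in G}\one\{s_i=s_j\}+g(\vec s)\Big],
\]
where the spins take $q$ values, $J>0$, and the penalty $g$ does not depend on $G$. The functional in \cite{ZL} is $H_q(G)/(2|G|)$ for a penalty depending on the group sizes.

In practice such optimization problems are often relaxed to eigenvalue problems. Let $\Lambda_M(G)$ be the largest eigenvalue of the adjacency matrix minus a fixed symmetric matrix $M$. For example, $M$ may be the matrix of link probabilities of a CL network.

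{\bf Theorem 6} \emph{Let all link probabilities be at most $\frac12-\delta$, and let the degree bounds be arbitrary. Then for $t>0$}
\begin{align*}
\mathscr P(|H_q-\av{H_q}|\ge Jmt)&\le2\exp\Big(-\frac{mt^2}{C(4+2t)}\Big),\\
\mathscr P(|\Lambda_M-\av{\Lambda_M}|\ge t)&\le2\exp\Big(-\frac{t^2}{2C}\Big).
\end{align*}

{\bf Proof of Theorem 6}
The first bound is Theorem 3 with $c_e=J$. For the second, let $x$ be a unit eigenvector for $\Lambda_M(G)$. Using $x$ as a test vector for $G'$ shows that Theorem 2 applies with $\alpha_{\{i,j\}}(G)=2|x_ix_j|$. The squares of these weights sum to at most $2$. \hfill$\square$

\section{Conclusion}
When the link probabilities stay below $\frac12$ by a fixed margin, conditioning on degree bounds costs only a constant factor in the exponents of the inequalities of Talagrand and Bernstein, and a constant factor in Marton's inequality. Community detecting functions on these ensembles therefore obey the same concentration and stability bounds as for independent links with the same mean number of links.

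Two questions remain open. The first is whether Theorem 1 holds for $p_e\le1-\delta$. The cycle example shows that the constant would have to grow as $\delta\to0$. Our method stops at $\frac12$: for a single link with $K=1$ and $\eta=(1,1)$, the left side of Lemma 2 is $2(1-\lambda_e)$. The second is whether these ensembles satisfy a modified log-Sobolev inequality with a constant depending only on $\delta$.

\begin{thebibliography}{99}
\bibitem{ZL} W. Zhang and C. C. Lim, The concentration and stability of the community detecting functions on random networks, arXiv:1203.5974.
\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IH\'ES 81 (1995).
\bibitem{Mar} K. Marton, A measure concentration inequality for contracting Markov chains, Geom. Funct. Anal. 6 (1996).
\bibitem{Sam} P.-M. Samson, Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes, Ann. Probab. 28 (2000).
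\bibitem{Pau} D. Paulin, The convex distance inequality for dependent random variables, with applications to the stochastic travelling salesman and other problems, Electron. J. Probab. 19 (2014).
\bibitem{GHP} N. Gozlan, R. Herry and G. Peccati, Transport inequalities for random point measures, J. Funct. Anal. 281 (2021).
\bibitem{PP} R. Pemantle and Y. Peres, Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures, Combin. Probab. Comput. 23 (2014).
\bibitem{CGM} M. Cryan, H. Guo and G. Mousa, Modified log-Sobolev inequalities for strongly log-concave distributions, Ann. Probab. 49 (2021).
\bibitem{CLV} Z. Chen, K. Liu and E. Vigoda, Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion, STOC 2021.
\bibitem{CG} Z. Chen and Y. Gu, Fast sampling of $b$-matchings and $b$-edge covers, SODA 2024.
\bibitem{MY} T. Miao and Y. Yin, Sampling matchings in near-linear time, arXiv:2609.21936.
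\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, J. Funct. Anal. 232 (2006).
\bibitem{KKO} Y. Kondratiev, T. Kuna and N. Ohlerich, Spectral gap for Glauber type dynamics for a special class of potentials, Electron. J. Probab. 18 (2013).
\bibitem{GJM} A. G\"obel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller, A simple proof of rapid mixing on random regular graphs beyond uniqueness, arXiv:2606.27545.
\bibitem{CFYZ} X. Chen, W. Feng, Y. Yin and X. Zhang, Rapid mixing of Glauber dynamics via spectral independence for all degrees, FOCS 2021.
\bibitem{CE} Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, FOCS 2022.
\bibitem{KL} B. Klartag and J. Lehec, Poisson processes and a log-concave Bernstein theorem, Studia Math. 247 (2019).
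\bibitem{RP} L. C. G. Rogers and J. W. Pitman, Markov functions, Ann. Probab. 9 (1981).
\bibitem{NG} M. E. J. Newman and M. Girvan, Finding and evaluating community structure in networks, Phys. Rev. E 69 (2004).
\bibitem{MS} C. McDiarmid and F. Skerman, Modularity of Erd\H os--R\'enyi random graphs, arXiv:1808.02243.
\end{thebibliography}

\end{document}
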